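\documentclass[number]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\tS}{\mathbb S}
\newcommand{\tC}{\mathbb C}
\newcommand{\tL}{\mathbb L}
\newcommand{\D}{\mathbb D}
\newcommand{\dt}{\partial_t}
\newcommand{\dd}{\mathbf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\begin{document}
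\begin{frontmatter}

\title{Almost everywhere shape differentiability of time-dependent shear-thickening flows in two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the unsteady flow around an obstacle of an incompressible fluid with nondegenerate power-law viscosity, with exponent $r\ge2$ in two dimensions and $r\ge11/5$ in three. The domain is Lipschitz (of class $C^5$ in three dimensions if $r\ge4$). The data are compatible and regular in time, but of arbitrary size. For almost every body force we prove that the velocity is differentiable with respect to Lipschitz deformations of the obstacle. For a fixed, sufficiently regular force we prove differentiability at almost every shape of a smooth family. In both cases the drag has a shape gradient given by an adjoint state, provided the time average of the force belongs to $W^{1,1}$. No pointwise bound on the velocity gradient is used.
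\end{abstract}

\begin{keyword}
shape gradient \sep material derivative \sep power-law fluid \sep Smagorinsky model \sep weighted Sobolev space
\end{keyword}
\end{frontmatter}

\section{Introduction}

Gradient methods for the design of a body in a flow need the derivative of the cost with respect to the shape. For the Navier--Stokes equations this derivative is known to exist for deformations of low regularity, see \cite{BFLS} for steady and \cite{FLUU} for unsteady flows. For unsteady flows with shear-dependent viscosity the existing theory is, to our knowledge, two-dimensional. This paper gives results that also cover three dimensions and large data.

Let $d\in\{2,3\}$, let $B\subset\R^d$ be a bounded container and let $S\subset B$ be a compact obstacle. We put $\Omega:=B\setminus S$ and $Q:=(0,T)\times\Omega$, where $T>0$ is arbitrary. The velocity $v$ and the pressure $p$ solve
\begin{equation}\label{P}\tag{$P(\Omega)$}
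\begin{aligned}
\dt v+\dv(v\otimes v)-\dv\tS(\D v)+\nabla p+\tC v&=f,\quad \dv v=0&&\text{in }Q,\\
v&=0&&\text{on }(0,T)\times\partial\Omega,\\
v(0,\cdot)&=v_0&&\text{in }\Omega.
\end{aligned}
\end{equation}
Here $\D v$ is the symmetric gradient, the stress $\tS$ grows like $|\D v|^{r-1}$, and the constant skew-symmetric matrix $\tC$ models the Coriolis force. The cost is the drag in the direction of a unit vector $\dd$,
\begin{equation}\label{Jsurf}
J(\Omega):=\int_0^T\!\!\int_{\partial S}(\tS(\D v)-pI)n\cdot\dd .
\end{equation}

The closest earlier work is that of Soko\l owski and Stebel \cite{SS}. They obtained the material derivative of $v$ and the shape gradient of $J$ for $d=2$, $2\le r<4$, domains of class $C^{2,1}$ and deformations of class $C^2$. Their proof uses the boundedness of $\nabla v$ established in \cite{Kap,WR}, and for this reason they considered an extension to $d=3$ out of reach. In three dimensions, shape continuity and the existence of optimal shapes are known \cite{SS14,CN}. For distributed control, Arada \cite{Ara} derived optimality conditions by an approximation that avoids differentiating the solution map.

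We treat all $r\ge2$ for $d=2$ and all $r\ge11/5$ for $d=3$. The latter is the range of the large-data uniqueness theorem of \cite{BKP}, and it contains the Smagorinsky model $r=3$. The domain need only be Lipschitz, unless $d=3$ and $r\ge4$. Under Assumption~\ref{A} on the data we prove the following.
\begin{itemize}
\item The velocity satisfies a Lipschitz estimate with respect to $W^{1,\infty}$ deformations.
\item At \emph{every} shape, the material derivative exists as a strong limit for \emph{almost every} force.
\item For \emph{every} sufficiently regular force and initial velocity, it exists at \emph{almost every} shape of a smooth family.
\item If the viscosity satisfies a Muckenhoupt condition in time, it exists with no exception. This case includes the setting of \cite{SS}.
\end{itemize}
In the last three cases the drag has a shape gradient with an adjoint representation, provided $\int_0^Tf\,dt\in W^{1,1}(B)$.

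\subsection{Shape derivatives}

We use perturbations of the identity, see \cite{SZ}. Let
\[
\Theta:=\{\theta\in W^{1,\infty}(\R^d;\R^d):\ \theta=0\text{ outside }B\},\qquad \norm\theta:=\norm\theta_{W^{1,\infty}}.
\]
For small $\theta$ the map $y:=\id+\theta$ is bi-Lipschitz and takes $\Omega$ onto $\Omega_\theta:=B\setminus y(S)$. Let $\bar v_\theta$ be any weak solution of $(P(\Omega_\theta))$ with the data $f$ and $v_0$. The material derivative is
\begin{equation}\label{matder}
\dot v[\theta]:=\lim_{\eps\searrow0}\frac{\bar v_{\eps\theta}\circ(\id+\eps\theta)-v}{\eps}.
\end{equation}
With $\tL u:=\tS'(\D v)\D u-u\otimes v-v\otimes u$, the linearized problem is
\begin{equation}\label{Plin}\tag{$P_{\rm lin}$}
\dt u-\dv\tL u+\nabla\pi+\tC u=F,\quad \dv u=0,\quad u|_{\partial\Omega}=0,\quad u(0)=u_0,
\end{equation}
and the adjoint problem is
\begin{equation}\label{Padj}\tag{$P_{\rm adj}$}
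\begin{gathered}
-\dt w-2(\D w)v-\dv(\tS'(\D v)\D w)+\nabla s-\tC w=0,\quad\dv w=0,\\
w|_{\partial S}=\dd,\quad w|_{\partial B}=0,\quad w(T)\text{ is a gradient}.
\end{gathered}
\end{equation}

Their natural energy space has the weight $(1+|\D v|)^{r-2}$, as in the elliptic control problems of Casas and Fern\'andez \cite{CF}. An unbounded weight causes two difficulties. First, a deformation pairs the stress with the full gradient of a test function, and no weighted Korn inequality is available. We deal with this by proving that $\tS(\D v)$ is square integrable. Second, the weight depends on time. The usual proof of the energy identity for \eqref{Plin} then breaks down, so the limit in \eqref{matder} cannot be identified by uniqueness.

The main point of the paper is that this uniqueness is not needed. A deformation can be imitated, to first order and with any accuracy, by a change of the force plus a regular corrector (Lemma~\ref{comparison}). Differentiability with respect to the force therefore implies differentiability with respect to the shape. The former holds almost everywhere by a theorem of Rademacher--Stepanov type. The use of such theorems in control goes back to Mignot \cite{Mig}.

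Section~\ref{prelim} contains the assumptions and Section~\ref{main} the results. The regularity of the state is proved in Section~\ref{reg}, and the linear problems are discussed in Section~\ref{lin}. Sections~\ref{fixed} and~\ref{stab} transport the problem to $\Omega$ and give stability estimates. The material derivative is obtained in Section~\ref{mat} and the shape gradient in Section~\ref{grad}.

\section{Preliminaries}\label{prelim}

We write $\norm\cdot_q$ and $\norm\cdot_{q,Q}$ for the norms of $L^q(\Omega)$ and $L^q(Q)$, $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, and $L^q(Y)$ for $L^q(0,T;Y)$. Further, $r':=r/(r-1)$, $(\nabla\phi)_{ij}:=\partial_j\phi_i$ and $(a\otimes b)_{ij}:=a_ib_j$.

\subsection{Structural assumptions}

Throughout the paper
\[
r\ge r_d,\qquad r_2:=2,\quad r_3:=11/5.
\]
We assume that $\tS=W'$ with $W\in C^2(\R^{d\times d}_{\rm sym})$, $W(0)=0$, $\tS(0)=0$, and that
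\begin{equation}\label{S}
C_1(1+|A|)^{r-2}|Z|^2\le\tS'(A)Z:Z\le C_2(1+|A|)^{r-2}|Z|^2
\end{equation}
for some $C_1,C_2>0$ and all symmetric $A,Z$. Examples are $(1+|A|^2)^{(r-2)/2}A$ and $(\nu_0+\nu_1|A|^{r-2})A$ with $\nu_0,\nu_1>0$. Integration of \eqref{S} along segments gives
\begin{align}
(\tS(A+Z)-\tS(A)):Z&\ge c(1+|A|+|Z|)^{r-2}|Z|^2,\label{mono}\\
W(A+Z)-W(A)-\tS(A):Z&\ge c(|Z|^2+|Z|^r),\label{conv}\\
|\tS(A+Z)-\tS(A)|&\le C(1+|A|+|Z|)^{r-2}|Z|.\label{growth}
\end{align}

\subsection{Weak formulation}

Let $V_q:=\{\phi\in W^{1,q}_0(\Omega;\R^d):\dv\phi=0\}$ and let $H$ be the closure of $V_r$ in $L^2$. We define $\cA:V_r\to V_r^*$ by
\[
\dual{\cA(u)}\phi:=\int_\Omega\big[(\tS(\D u)-u\otimes u):\nabla\phi+\tC u\cdot\phi\big].
\]
A weak solution of \eqref{P} is a function $v\in C([0,T];H)\cap L^r(V_r)$ with $v(0)=v_0$ and $\dt v+\cA(v)=f$ in $L^{r'}(V_r^*)$. Since $2r'\le r_d(d+2)/d$, parabolic interpolation gives
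\begin{equation}\label{parab}
\norm u_{2r',Q}\le C\big(\norm u_{L^\infty(L^2)}+\norm{\nabla u}_{r_d,Q}\big)
\end{equation}
for $u$ vanishing on $\partial\Omega$. Hence the convective term belongs to $L^{r'}(V_r^*)$. For $f\in L^2(Q)$ and $v_0\in H$, weak solutions exist on every bounded open set by the Galerkin and monotonicity method \cite{Lad,Lio}. The skew-symmetric term $\tC v$ does not affect that proof.

\begin{assumption}\label{A}
$\Omega$ is a connected Lipschitz domain, and it is of class $C^5$ if $d=3$ and $r\ge4$. The initial velocity $v_0\in V_r$ vanishes near $\partial S$ and is extended by zero. Moreover,
\[
f\in L^\infty(L^2(\R^d)),\qquad \dt f\in L^2(V_2^*),\qquad a_0:=f(0)-\cA(v_0)\in H .
\]
\end{assumption}

This assumption is in force from now on. The following theorem is proved in Section~\ref{reg}.

\begin{theorem}\label{regularity}
The weak solution of \eqref{P} is unique and satisfies
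\[
v\in L^\infty(V_r),\qquad\dt v\in L^\infty(H)\cap L^2(V_2),\qquad \tS(\D v)\in L^\infty(L^2(\Omega)).
\]
\end{theorem}

We put
\[
\omega:=(1+|\D v|)^{r-2},\qquad\norm u_X^2:=\int_Q\omega|\D u|^2 .
\]
By the inequalities of Korn and H\"older, $c\norm{\nabla u}_{2,Q}\le\norm u_X\le C\norm{\nabla u}_{r,Q}$. Let $X$ be the closure of $L^r(V_r)$ in the Hilbert space $\{u\in L^2(V_2):\norm u_X<\infty\}$. The set $\cT:=C^1([0,T];V_r)$ is dense in $X$. We shall often use
\begin{equation}\label{tri}
\norm{u\otimes z}_2\le\norm u_6\norm z_3\le C\norm{\nabla u}_2\norm z_2^{1/2}\norm{\nabla z}_2^{1/2},\qquad u,z\in W_0^{1,2}(\Omega).
\end{equation}
In particular, the form
\[
\fa(u,z):=\int_Q\big[\tL u:\nabla z+\tC u\cdot z\big]
\]
is bounded on $X\times X$. For $\phi\in\cT$ we define $L\phi\in X^*$ by
\[
\dual{L\phi}z:=\int_Q\dt\phi\cdot z+\fa(\phi,z).
\]

A weak solution of \eqref{Plin} with data $(F,u_0)\in X^*\times H$ is a function $u\in X$, weakly continuous from $[0,T]$ to $H$, such that
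\begin{equation}\label{weaklin}
(u(T),\phi(T))-\int_Qu\cdot\dt\phi+\fa(u,\phi)=\dual F\phi+(u_0,\phi(0))\qquad\forall\phi\in\cT.
\end{equation}
Fix a solenoidal $\xi\in C_c^\infty(B;\R^d)$ that equals $\dd$ near $S$. A weak solution of \eqref{Padj} is a function $w\in\xi+X$ such that, for some $w_0\in L^2(\Omega)$,
\begin{equation}\label{weakadj}
\int_Q\dt\phi\cdot w+\fa(\phi,w)+(\phi(0),w_0)=0\qquad\forall\phi\in\cT .
\end{equation}
The projection of $w_0$ onto $H$ is determined by $w$.

\subsection{Deformation of the shape}\label{deform}

For small $\theta\in\Theta$ let
\[
M:=I+\nabla\theta,\qquad g:=\det M,\qquad N:=gM^{-1},\qquad N':=(\dv\theta)I-\nabla\theta .
\]
Then $N=I+N'+O(\norm\theta^2)$ in $L^\infty$. For $U\in W_0^{1,q}(\Omega)$ the Piola identity gives
\begin{equation}\label{piola}
g\,\big(\dv(U\circ y^{-1})\big)\circ y=\tr(\nabla U\,N)=\dv(NU).
\end{equation}
The Piola transform used in \cite{SS} does not preserve $W^{1,q}$ when $\theta$ is only Lipschitz. We correct the divergence with the Bogovski\u\i\ operator $\cB$ instead. For all $1<q<\infty$, this is a bounded linear right inverse of $\dv$ from the mean-free functions in $L^q(\Omega)$ to $W^{1,q}_0(\Omega)$. It also satisfies $\norm{\cB\dv h}_q\le C\norm h_q$ if $h$ has compact support in $\Omega$ and $h,\dv h\in L^q$; see \cite[Section III.3]{Gal} and \cite{GHH}.

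By \eqref{piola} and density, $K_\theta U:=\cB\dv((N-I)U)$ defines an operator of norm $O(\norm\theta)$ on each of the spaces $L^2$, $W_0^{1,2}$ and $W_0^{1,r}$. In the three operator norms we thus have
\begin{equation}\label{E}
E_\theta:=(I+K_\theta)^{-1}=I+E'_\theta+O(\norm\theta^2),\qquad E_\theta'U:=-\cB\dv(N'U).
\end{equation}
Since $\dv(U+K_\theta U)=\dv(NU)$, the map $\phi\mapsto(E_\theta\phi)\circ y^{-1}$ takes $V_r$ and $H$ isomorphically onto the corresponding spaces over $\Omega_\theta$. We set
\[
v_\theta:=E_\theta^{-1}(\bar v_\theta\circ y),\qquad
\tilde v[\theta]:=\lim_{\eps\searrow0}\frac{v_{\eps\theta}-v}\eps=\dot v[\theta]-E'_\theta v .
\]
We say that the flow is \emph{differentiable at $\Omega$ along a linear subspace} $\Theta'\subset\Theta$ if, for each $\theta\in\Theta'$, the limit \eqref{matder} exists strongly in $L^2(W_0^{1,2}(\Omega))$, is the same for all choices of the weak solutions $\bar v_{\eps\theta}$, and is linear in $\theta$. By \eqref{E}, one may equally require this of $\tilde v[\theta]$.

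As in \cite{SS}, we understand \eqref{Jsurf} in the form obtained by testing the equation with $\xi$:
\begin{multline}\label{Jvol}
J(\Omega_\theta):=\int_{\Omega_\theta}(\bar v_\theta(T)-v_0)\cdot\xi\\
+\int_0^T\!\!\int_{\Omega_\theta}\big[(\tC\bar v_\theta-f)\cdot\xi+(\tS(\D\bar v_\theta)-\bar v_\theta\otimes\bar v_\theta):\nabla\xi\big].
\end{multline}
We keep the same $\xi$ for all small $\theta$, since it equals $\dd$ near $y(S)$.

\subsection{Null sets}

A subset of a separable Banach space will be called \emph{null} if it is contained in a Borel set that is null in the sense of Aronszajn. Such a set has measure zero for every nondegenerate Gaussian measure, so its complement is dense. In finite dimensions the null sets are the Lebesgue null sets \cite[Chapter 6]{BL}.

\begin{theorem}[Bongiorno \cite{Bon}; see also {\cite[Theorem 10]{Dud}}]\label{stepanov}
Let $\Psi$ map a separable Banach space into a Hilbert space. The points $x$ at which
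\[
\limsup_{x'\to x}\frac{\norm{\Psi(x')-\Psi(x)}}{\norm{x'-x}}<\infty
\]
but $\Psi$ has no bounded linear G\^ateaux derivative form a null set.
\end{theorem}

We perturb the force within
\[
\cF_0:=\{e\in W^{1,2}(0,T;L^2(\R^d)):e(0)=0\}.
\]
Such perturbations preserve Assumption~\ref{A}.

\section{Main results}\label{main}

The first result has no exceptional set.

\begin{theorem}\label{lipschitz}
Let Assumption~\ref{A} hold. For all small $\theta\in\Theta$ and every weak solution $\bar v_\theta$,
\[
\norm{\bar v_\theta\circ y-v}_{L^\infty(L^2)\cap L^2(W^{1,2})}\le C\norm\theta_{W^{1,\infty}} .
\]
\end{theorem}

The central result is the existence of the material derivative.

\begin{theorem}\label{material}
Let Assumption~\ref{A} hold.
\begin{enumerate}
\item[(i)] \emph{(Almost every force.)} Let $\cF$ be a separable Banach space, continuously embedded in $\cF_0$, whose restrictions to $Q$ are dense in $L^2(Q)$. For all $e\in\cF$ outside a null set, the flow driven by $f+e$ is differentiable at $\Omega$ along $\Theta$.
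\item[(ii)] \emph{(Almost every shape.)} Suppose also that $f\in W^{1,2}(0,T;L^2(\R^d))$ and $\dv(\tS(\D v_0)-v_0\otimes v_0)\in L^2(B)$. Let $\Theta_0$ be a separable Banach space, continuously embedded in $\Theta$, that consists of $C^1$ fields ($C^5$ fields if $d=3$ and $r\ge4$). For all small $\theta_0\in\Theta_0$ outside a null set, the flow driven by $f$ is differentiable at $\Omega_{\theta_0}$ along $\{\theta\circ(\id+\theta_0)^{-1}:\theta\in\Theta_0\}$.
\item[(iii)] \emph{(No exception.)} Suppose that, for some constant $K$, a.e.\ $x\in\Omega$ and all $0\le t_1<t_2\le T$,
\begin{equation}\label{A2}
\int_{t_1}^{t_2}\omega(t,x)\,dt\int_{t_1}^{t_2}\frac{dt}{\omega(t,x)}\le K(t_2-t_1)^2 .
\end{equation}
Then the flow driven by $f$ is differentiable at $\Omega$ along $\Theta$.
\end{enumerate}
In (i) and (iii), the convergence \eqref{matder} persists if $\eps\theta$ is replaced by $\eps\theta_\eps$ with $\theta_\eps\to\theta$ in $\Theta$.
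\end{theorem}

\begin{remark}
In (i) the null set does not depend on the direction $\theta$. One may take for $\cF$ the closure of $C_c^\infty(Q)$ in $C^m$, for any $m\ge1$.

Condition \eqref{A2} holds if $r=2$, if $v$ is steady, or if $\nabla v$ is bounded. Under the hypotheses of \cite{SS} one has $\nabla v\in C(\overline Q)$ and $\dt v\in L^\infty(H)$. Letting $t\to0$ in the equation gives $a_0\in H$, so Assumption~\ref{A} and \eqref{A2} both hold. Thus (iii) contains the existence of the material derivative proved there, now with strong convergence and for Lipschitz deformations.
\end{remark}

To identify the derivatives we put
\begin{gather*}
b:=f-\dt v-\tC v,\qquad\sigma:=\tS(\D v)-v\otimes v,\\
G'_\theta z:=\nabla E'_\theta z+(\nabla z)N',\qquad
\D'_\theta v:=(\nabla E'_\theta v-\nabla v\,\nabla\theta)_{\rm sym},\\
\sigma'_\theta:=\tS'(\D v)\D'_\theta v-E'_\theta v\otimes v-v\otimes E'_\theta v,\qquad
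\ell_\theta\psi:=\psi\dv\theta+(\theta\cdot\nabla)\psi .
\end{gather*}
The data of the linearized problem are $\tilde v_0[\theta]:=(\nabla v_0)\theta-E'_\theta v_0$ and
\begin{multline}\label{F}
\dual{F_\theta}z:=\int_Q\big[b\cdot E'_\theta z-\sigma:G'_\theta z-(\sigma'_\theta+f\otimes\theta):\nabla z\\
-(\dt+\tC)(E'_\theta v+v\dv\theta)\cdot z\big].
\end{multline}
Theorem~\ref{regularity} gives $b,\sigma\in L^2(Q)$, and H\"older's inequality gives $\int_Q\omega|\D'_\theta v|^2\le C\norm\theta^2$. Hence $\norm{F_\theta}_{X^*}\le C\norm\theta$.

\begin{theorem}\label{gradient}
Let Assumption~\ref{A} hold and let the flow be differentiable at $\Omega$ along $\Theta'$. For each $\theta\in\Theta'$, the function $\tilde v[\theta]$ is a weak solution of \eqref{Plin} with the data $(F_\theta,\tilde v_0[\theta])$, and
\[
\norm{\tilde v[\theta]}_{L^\infty(H)\cap X}\le C\norm\theta .
\]
If moreover $\bar f:=\int_0^Tf\,dt\in W^{1,1}(B)$, then
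\[
dJ(\Omega;\theta):=\lim_{\eps\searrow0}\frac{J(\Omega_{\eps\theta})-J(\Omega)}\eps=J_v(\tilde v[\theta])+J_e(\theta),
\]
where $J_v(u):=(u(T),\xi)+\fa(u,\xi)$ and
\begin{multline*}
J_e(\theta):=\int_\Omega\big[E'_\theta v(T)\cdot\xi+v(T)\cdot\ell_\theta\xi-\ell_\theta(\bar f\cdot\xi)\big]\\
+\int_Q\big[\tC E'_\theta v\cdot\xi+\tC v\cdot\ell_\theta\xi+\sigma'_\theta:\nabla\xi+\sigma:\ell_\theta\nabla\xi\big].
\end{multline*}
In particular, $dJ(\Omega;\cdot)$ is linear on $\Theta'$ and bounded in the $W^{1,\infty}$ norm.
\end{theorem}

The condition on $\bar f$ is used only for the integral of $f\cdot\xi$ in \eqref{Jvol}, which does not involve the flow. Finally, $\tilde v[\theta]$ can be eliminated.

\begin{corollary}\label{adjoint}
Under all the hypotheses of Theorem~\ref{gradient}, there is a weak solution $w$ of \eqref{Padj} such that
\begin{equation}\label{dJ}
dJ(\Omega;\theta)=\dual{F_\theta}{\xi-w}+(\tilde v_0[\theta],\xi-w_0)+J_e(\theta)\qquad\forall\theta\in\Theta'.
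\end{equation}
In case (i) of Theorem~\ref{material}, the null set can be chosen so that one may take for $-w$ the $L^2(Q)$-gradient of the drag with respect to the force. In case (iii), the weak solutions $\tilde v[\theta]$ and $w$ are unique.
\end{corollary}

\section{Regularity of the state}\label{reg}

\subsection{Time derivative}

For $\tC=0$, the integrability in time required in Step~1 below is due to Bul\'\i\v cek, Kaplick\'y and Pra\v z\'ak \cite[Theorem 3.1]{BKP}. We follow their use of time differences. Since we need uniform bounds, we give a direct argument in place of their Gehring lemma and iteration.

\begin{lemma}\label{time}
Every weak solution satisfies $\dt v\in L^\infty(H)\cap L^2(V_2)$ and $v\in L^\infty(V_r)$. The bounds are uniform over any family of solutions that is relatively compact in $C([0,T];H)\cap L^r(V_r)$ and whose data are bounded in the norms of Assumption~\ref{A}.
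\end{lemma}

\begin{proof}
For $t<0$ put $v:=v_0$ and $f:=\cA(v_0)$, so that the equation holds for all $t<T$. For $0<k\le1$ let $\delta_kv(t):=v(t)-v(t-k)$. The function $u:=\delta_kv$ vanishes at $t=0$, and \eqref{mono} with Korn's inequality gives
\begin{equation}\label{diff}
\frac d{dt}\norm u_2^2+c\norm{\nabla u}_2^2+c\norm{\nabla u}_r^r\le2\norm{\nabla v}_r\norm u_{2r'}^2+2\dual{\delta_kf}u .
\end{equation}
Here $\delta_kf$ is the sum of a term of size $O(k)$ in $L^2(V_2^*)$ and of $1_{(0,k)}a_0$, which is $O(k)$ in $L^1(H)$. Let $m(t):=1+\norm{\nabla v(t)}_r^r$.

\emph{Step 1.} From $\norm u_{2r'}^2\le C\norm u_2^{2-d/r}\norm{\nabla u}_2^{d/r}$ we get
\[
2\norm{\nabla v}_r\norm u_{2r'}^2\le\tfrac c2\norm{\nabla u}_2^2+Cm^{2/(2r-d)}\norm u_2^2 .
\]
Suppose that $m^{2/(2r-d)}\in L^1(0,T)$. Gronwall's lemma then bounds $\delta_kv/k$ in $L^\infty(H)\cap L^2(V_2)$, which is the claim on $\dt v$. Testing the equation at a.e.\ time with $v(t)$ gives $v\in L^\infty(V_r)$. The supposition is automatic unless $d=3$ and $11/5\le r<5/2$. In that case it suffices to prove $m\in L^2(0,T)$.

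\emph{Step 2.} Let $d=3$ and $11/5\le r<5/2$. For $0<h\le1$ define
\[
Y(h):=\sup_{k\le h}\Big(\norm{\delta_kv}_{L^\infty(H)}^2+\norm{\nabla\delta_kv}_{r,Q}^r\Big),\qquad
\mu(h):=\sup_{t\le T}\int_{t-h}^tm .
\]
Both tend to $0$ with $h$, and $\mu(h)\ge h$. We have
\[
\norm u_{2r'}\le C\norm u_{5r/3}\le C\norm u_2^{2/5}\norm{\nabla u}_r^{3/5}.
\]
Since $\norm u_2$ is bounded, Young's inequality gives
\[
2\norm{\nabla v}_r\norm u_{2r'}^2-\tfrac c2\norm{\nabla u}_r^r\le Cm^{\frac5{5r-6}}\norm u_2^{\frac{4r}{5r-6}}\le Cm\norm u_2^{3/2}.
\]
Thus \eqref{diff} implies
\begin{equation}\label{Y1}
Y(h)\le Ch^2+C\sup_{k\le h}\int_0^Tm\norm{\delta_kv}_2^{3/2}.
\end{equation}
Averaging $m(t)\le Cm(t-k)+C\norm{\nabla\delta_kv(t)}_r^r$ over $k\in(0,h)$, we find nonnegative functions $m_h$ and $R_h$ with
\begin{equation}\label{split}
m\le C(m_h+R_h),\quad m_h\le\frac{\mu(h)}h,\quad\int_0^Tm_h\le C,\quad\int_0^TR_h\le Y(h).
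\end{equation}
Moreover, for $k\le h$,
\[
\int_0^T\norm{\delta_kv}_2^2=\int_0^T\Big\langle\int_{t-k}^t\dt v,\delta_kv(t)\Big\rangle dt\le Ch\norm{\dt v}_{L^{r'}(V_r^*)}Y(h)^{1/r}.
\]
H\"older's inequality now yields $\int_0^T m_h\norm{\delta_kv}_2^{3/2}\le C(\mu Y^{1/r})^{3/4}$, while $\int_0^T R_h\norm{\delta_kv}_2^{3/2}\le Y^{7/4}$. Since $3/(4r)\ge3/10$, as soon as $Y\le1$ we obtain from \eqref{Y1}
\[
Y\le Ch^2+C\mu^{3/4}Y^{3/10}+CY^{7/4}.
\]
For small $h$ the last term is absorbed, and Young's inequality gives
\begin{equation}\label{Y2}
Y(h)\le C\mu(h)^{15/14}.
\end{equation}

\emph{Step 3.} The $r$-th roots of the integrals of $m$ over $(t-h,t)$ and over $(t-2h,t-h)$ differ by at most $Y(h)^{1/r}$. One of the two integrals is at most $\mu(2h)/2$. Therefore
\[
\mu(h)^{1/r}\le(\mu(2h)/2)^{1/r}+C\mu(h)^{\frac1{14r}}\mu(h)^{1/r}.
\]
Hence there is $h_0>0$ such that $\mu(h)\le2^{-14/15}\mu(2h)$ for $h\le h_0$. Iteration gives $\mu(h)\le Ch^{14/15}$, and \eqref{Y2} gives $Y(h)\le Ch$. For large $\lambda$ we use \eqref{split} with $h$ a sufficiently large multiple of $\lambda^{-15}$. Chebyshev's inequality for $R_h$ then gives $|\{t\in(0,T):m>\lambda\}|\le C\lambda^{-16}$, so $m\in L^2(0,T)$.

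All constants depend only on the norms of the data and on $h_0$. On a relatively compact family, $Y(h)$ and $\mu(h)$ tend to $0$ uniformly, so one $h_0$ serves for the whole family.
\end{proof}

Uniqueness follows by applying the estimate of Step~1 to the difference of two solutions.

\subsection{Square integrability of the stress}

We adapt the translation method of Savar\'e \cite{Sav} to solenoidal fields. For smooth domains, stronger results were obtained by tangential translations in \cite{BKR}. We use Nikol'ski\u\i's embedding theorem \cite[Chapter 6]{Nik} in the following form. If $u\in L^r(\R^d)$ and
\[
\int_{\R^d}|u(x+se_i)-u(x)|^r\,dx\le C|s|^{\alpha_i},\qquad0<\alpha_i<r,\quad i=1,\dots,d,
\]
for small $s$, then $u\in L^q(\R^d)$ whenever $r\le q<\infty$ and $(1-r/q)\sum_i\alpha_i^{-1}<1$. The $L^q$ norm is controlled by $C$ and the $L^r$ norm. For $q=2r-2$ and $r>2$ the condition reads
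\begin{equation}\label{nik}
\sum_{i=1}^d\frac1{\alpha_i}<\frac{2r-2}{r-2}.
\end{equation}

\begin{lemma}\label{stress}
$\D v\in L^\infty(L^{2r-2}(\Omega))$.
\end{lemma}

\begin{proof}
We may assume $r>2$. We work at a fixed time, outside a set of measure zero, with constants independent of that time. The function $\mathsf f:=b-(\nabla v)v$ satisfies $\int_\Omega\tS(\D v):\D\phi=\int_\Omega\mathsf f\cdot\phi$ for $\phi\in V_r$. By \eqref{conv}, for all $u\in V_r$,
\begin{equation}\label{min}
c\norm{\D(u-v)}_2^2+c\norm{\D(u-v)}_r^r\le\int_\Omega\big[W(\D u)-W(\D v)-\mathsf f\cdot(u-v)\big].
\end{equation}
By Lemma~\ref{time} and Sobolev's inequality, $\mathsf f$ is bounded in $L^{3/2}$. It is bounded in $L^{r'}$ if $d=2$ or $r\ge9/4$, since then $W^{1,r}\subset L^{r/(r-2)}$. It is bounded in $L^2$ if $r\ge4$.

\emph{Step 1: Lipschitz domains.} Extend $v$ by zero. Every point of $\overline\Omega$ has a neighbourhood $U$ and an open cone such that $x+h\notin\Omega$ whenever $x\in U\setminus\Omega$ and $h$ is a small vector of the cone. For such $h$ and for $\chi\in C_c^\infty(U;[0,1])$ put
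\[
\Delta:=v(\cdot+h)-v,\qquad u:=v+\chi\Delta-\cB(\nabla\chi\cdot\Delta).
\]
The function $\chi\Delta$ vanishes outside $\Omega$, so it lies in $W_0^{1,r}(\Omega)$ and $u\in V_r$. Since $\norm\Delta_r\le C|h|$,
\[
\D u=(1-\chi)\D v+\chi\,\D v(\cdot+h)+R,\qquad\norm R_r\le C|h| .
\]
The convexity and growth of $W$, followed by a change of variables, give
\[
\int_\Omega\big[W(\D u)-W(\D v)\big]\le\int_{\R^d}(\chi(\cdot-h)-\chi)W(\D v)+C|h|\le C|h| .
\]
If $d=2$ or $r\ge9/4$, then $|\int_\Omega\mathsf f\cdot(u-v)|\le C\norm\Delta_r\le C|h|$, and we set $\alpha:=1$. Otherwise
\[
\Big|\int_\Omega\mathsf f\cdot(u-v)\Big|\le C\norm\Delta_3\le C\norm\Delta_2^{1/2}\norm\Delta_6^{1/2}\le C|h|^{1/2},
\]
and we set $\alpha:=1/2$. From \eqref{min} we get
\begin{equation}\label{transl}
\int_{\R^d}|(\chi\D v)(x+h)-(\chi\D v)(x)|^r\,dx\le C|h|^\alpha .
\end{equation}
Every vector is a difference of two vectors of the cone of comparable length, so \eqref{transl} holds for all small $h$. The sum in \eqref{nik} equals $2$ for $d=2$. For $d=3$ it equals $6$ if $r<9/4$ and $3$ otherwise. Thus \eqref{nik} holds unless $d=3$ and $r\ge4$, and a finite covering of $\overline\Omega$ proves the claim in these cases.

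\emph{Step 2: $d=3$, $r\ge4$ and $\partial\Omega\in C^5$.} Let $y_s$ be the flow of a compactly supported $C^4$ field tangent to $\partial\Omega$. The Piola transforms
\[
P_s\phi:=(\det\nabla y_s)(\nabla y_s)^{-1}\phi\circ y_s
\]
form a group of operators on $V_r$, and $\norm{P_s\phi-\phi}_2\le C|s|\norm{\nabla\phi}_2$ for small $s$. The function $(\D P_sv)\circ y_{-s}$ is linear in $(v,\nabla v)$, with coefficients that are $C^2$ in $s$ uniformly in $x$. After a change of variables, \eqref{S} therefore shows that $s\mapsto\int_\Omega W(\D P_sv)$ has a bounded second derivative near $0$.

We add \eqref{min} for $u=P_sv$ and $u=P_{-s}v$. Since $P_s+P_{-s}-2I=(P_s-I)(I-P_{-s})$, the sum of the right-hand sides is at most
\[
Cs^2+C|s|\norm{\nabla(P_{-s}v-v)}_2 .
\]
By the inequalities of Korn and Young, $\norm{\D(P_sv-v)}_r^r\le Cs^2$. Hence
\[
\norm{(\D v)\circ y_s-\D v}_r^r\le Cs^2 .
\]
Near a boundary point write $\Omega$ as $\{x_3>a(x_1,x_2)\}$ and take fields equal to $e_i+(\partial_ia)e_3$, $i=1,2$, near the support of $\chi$. At interior points use the same construction with $a=0$. In the coordinates $(x_1,x_2,x_3-a)$ the flows are translations. Together with \eqref{transl} for $h$ parallel to $e_3$, this gives the exponents $(\alpha_1,\alpha_2,\alpha_3)=(2,2,1)$ for $\chi\D v$ in these coordinates. They satisfy \eqref{nik}.
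\end{proof}

In view of \eqref{growth}, Theorem~\ref{regularity} is proved.

\section{Uniqueness for \eqref{Plin} and \eqref{Padj}}\label{lin}

Condition \eqref{A2} enters the paper only through the following lemma.

\begin{lemma}\label{unique}
If \eqref{A2} holds, then \eqref{Plin} and \eqref{Padj} have at most one weak solution each, and $\{(L\phi,\phi(0)):\phi\in\cT\}$ is dense in $X^*\times H$.
\end{lemma}

\begin{proof}
Extend functions by zero for $t>T$ and put $\psi_h(t):=\frac1h\int_t^{t+h}\psi$. Let $I_j:=(jh,(j+1)h)\cap(0,T)$ and $I_j^*:=(jh,(j+2)h)\cap(0,T)$. For a.e.\ $x$, the Cauchy--Schwarz inequality and \eqref{A2} give
\[
\int_{I_j}\omega|\psi_h|^2\le\frac1{h^2}\int_{I_j^*}\omega\int_{I_j^*}\omega^{-1}\int_{I_j^*}\omega|\psi|^2\le4K\int_{I_j^*}\omega|\psi|^2 .
\]
The same holds with $\omega^{-1}$ in place of $\omega$. So the averages are uniformly bounded on $L^2(Q,\omega^{\pm1})$, and they converge strongly to the identity because bounded functions are dense. They preserve $L^r(V_r)$ and hence $X$.

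Let $w\in X$ satisfy $\dual{L\phi}w=0$ for all $\phi\in\cT$ with $\phi(0)=0$. We claim that $w=0$. By Riesz's theorem there is $\Gamma\in L^2(Q,\omega^{-1})$ with $\fa(z,w)=\int_Q\Gamma:\D z$ for all $z\in X$. Then $(w(t),\varphi)=-\int_t^T\!\int_\Omega\Gamma:\D\varphi$ for a.e.\ $t$ and all $\varphi\in V_r$. It follows that
\[
\int_Q\dt w_h\cdot z=\int_Q\Gamma_h:\D z
\]
for $z\in L^r(V_r)$, and by density for $z\in X$. We take $z=1_{(t,T)}w_h$, use $w_h(T)=0$ and let $h\to0$. By \eqref{S} and \eqref{tri}, for a.e.\ $t$,
\[
\tfrac12\norm{w(t)}_2^2=-\fa(1_{(t,T)}w,w)\le C\int_t^T\norm w_2^2 .
\]
Thus $w=0$, which is uniqueness for \eqref{Padj}. The same argument with time reversed applies to \eqref{Plin}. Finally, if $(w,w_0)\in X\times H$ annihilates all pairs $(L\phi,\phi(0))$, then $w=0$ by the claim, and consequently $w_0=0$.
\end{proof}

\section{Formulation in the fixed domain}\label{fixed}

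For small $\theta$ we introduce
\begin{gather*}
\D_\theta u:=(\nabla(E_\theta u)M^{-1})_{\rm sym},\qquad G_\theta z:=\nabla(E_\theta z)N,\\
\sigma_\theta(u):=\tS(\D_\theta u)-E_\theta u\otimes E_\theta u,\qquad
b_\theta(u):=g\big(f\circ y-(\dt+\tC)E_\theta u\big).
\end{gather*}
As operators from $W_0^{1,q}$ to $L^q$, with $q\in\{2,r\}$,
\begin{equation}\label{expand}
\D_\theta=\D+\D'_\theta+O(\norm\theta^2),\qquad G_\theta=\nabla+G'_\theta+O(\norm\theta^2).
\end{equation}
In particular, Korn's inequality $\norm{\nabla z}_q\le C\norm{\D_\theta z}_q$ holds uniformly in small $\theta$.

Let $u,z\in L^r(V_r)$ with $\dt u\in L^2(H)$. If $(E_\theta u)\circ y^{-1}$ is inserted into $(P(\Omega_\theta))$ and tested with $(E_\theta z)\circ y^{-1}$, the residual is
\[
\cR_\theta(u;z):=\int_Q\big[b_\theta(u)\cdot E_\theta z-\sigma_\theta(u):G_\theta z\big].
\]

From now on $\eps_n\searrow0$ and $\theta_n\to\theta$ in $\Theta$. A lower index $n$ on $y,g,E,\D,G,\sigma,b,\cR$ or $v$ stands for the deformation $\eps_n\theta_n$. For $\psi\in W^{1,q}(\R^d)$ and $q\in\{1,2\}$,
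\begin{equation}\label{T1}
\norm{\psi\circ y-\psi}_{L^q}\le C\norm\theta\norm{\nabla\psi}_{L^q},\qquad
\frac{\psi\circ y_n-\psi}{\eps_n}\to(\theta\cdot\nabla)\psi\quad\text{in }L^q(\R^d).
\end{equation}
The bound follows by integration along $\id+s\theta$, and the limit by density of smooth functions. With \eqref{E} this gives
\begin{equation}\label{init}
\norm{v_\theta(0)-v_0}_2\le C\norm\theta,\qquad\frac{v_n(0)-v_0}{\eps_n}\to\tilde v_0[\theta]\quad\text{in }H.
\end{equation}
For $\psi\in W_0^{1,2}(\Omega)$ we have $\int_\Omega(g\,f\circ y-f)\cdot\psi=\int_{\R^d}f\cdot(\psi\circ y^{-1}-\psi)$. So \eqref{T1} and approximation of $f$ by smooth functions yield
\begin{equation}\label{T2}
\begin{gathered}
\norm{g\,f\circ y-f}_{L^2(W^{-1,2})}\le C\norm\theta\norm f_{L^2(L^2(\R^d))},\\
\frac{g_nf\circ y_n-f}{\eps_n}\to\dv(f\otimes\theta)\quad\text{in }L^2(W^{-1,2}(\Omega)).
\end{gathered}
\end{equation}

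\section{Shape stability of weak solutions}\label{stab}

\subsection{Uniform estimates}

Differences will be measured by the inhomogeneous quantity $[z]$, where
\[
[z]^2:=\norm z_{L^\infty(H)}^2+\norm z_X^2+\norm{\nabla z}_{r,Q}^r .
\]

\begin{lemma}\label{stability}
Let $\theta$ be small. Let $u\in L^r(V_r)$ satisfy $\dt u\in L^2(H)$ and $\norm u_{L^\infty(V_2)}\le\norm v_{L^\infty(V_2)}+1$. Put $z:=v_\theta-u$ and
\[
\cD:=\norm z_{L^\infty(H)}^2+\int_Q(1+|\D_\theta u|+|\D_\theta z|)^{r-2}|\D_\theta z|^2 .
\]
Then $\norm{\nabla z}_{2,Q}^2+\norm{\nabla z}_{r,Q}^r\le C\cD$ and
\begin{align}
\cD&\le C\norm{z(0)}_2^2+C\sup_{t\le T}|\cR_\theta(u;1_{(0,t)}z)|,\label{st1}\\
[z]^2&\le C(\cD+\rho).\label{st2}
\end{align}
Here $\rho:=0$ if $r=2$, and $\rho:=\norm{\nabla(u-v)}_{r,Q}^r+\norm\theta^r+\norm\theta^{2r/(r-2)}$ if $r>2$. The constants do not depend on $u$ or $\theta$. They also stay the same if $f$ is replaced by another force in the definitions of $v_\theta$ and $\cR_\theta$.
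\end{lemma}

\begin{proof}
The first bound is Korn's inequality for $\D_\theta$. Let $\bar u$ and $\bar z$ be the images of $u$ and $z$ on $\Omega_\theta$. We test the equation for $\bar v_\theta$ with $\bar z$ and use $\int_{\Omega_\theta}\bar z\otimes\bar v_\theta:\nabla\bar z=0$. This gives
\begin{multline*}
\frac12\int_{\Omega_\theta}\big(|\bar z(t)|^2-|\bar z(0)|^2\big)+\int_0^t\!\!\int_{\Omega_\theta}(\tS(\D\bar v_\theta)-\tS(\D\bar u)):\D\bar z\\
=\int_0^t\!\!\int_{\Omega_\theta}\bar u\otimes\bar z:\nabla\bar z+\cR_\theta(u;1_{(0,t)}z).
\end{multline*}
After a change of variables, \eqref{tri} bounds the convective integral by $C\int_0^t\norm z_2^{1/2}\norm{\nabla z}_2^{3/2}$. Now \eqref{mono} and the inequalities of Young and Gronwall give \eqref{st1}.

For $r=2$, \eqref{st2} follows from the first bound. For $r>2$ we use $\omega\le C(1+|\D_\theta u|)^{r-2}+C|\D_\theta u-\D v|^{r-2}$ and \eqref{expand} to get
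\begin{align*}
\int_Q\omega|\D_\theta z|^2&\le C\cD+C\norm{\D_\theta u-\D v}_{r,Q}^r+C\norm{\D_\theta z}_{r,Q}^r\le C(\cD+\rho),\\
\int_Q\omega|\D_\theta z-\D z|^2&\le C\norm\theta^2\norm{\nabla z}_{r,Q}^2\le C(\cD+\rho).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{flux}
If $u\in L^\infty(H)\cap L^r(V_r)$, $[u-v]\le1$ and $\theta$ is small, then
\[
\norm{\sigma_\theta(u)-\sigma}_{r',Q}\le C\kappa,\qquad\kappa:=[u-v]+\norm\theta .
\]
\end{lemma}

\begin{proof}
By \eqref{growth} and H\"older's inequality, $\norm{\tS(\D_\theta u)-\tS(\D u)}_{r',Q}\le C\norm\theta$ and
\[
\norm{\tS(\D u)-\tS(\D v)}_{r',Q}\le C\norm{u-v}_X+C\norm{\nabla(u-v)}_{r,Q}^{r-1}\le C[u-v].
\]
Let $\psi:=E_\theta u-v$. The convective parts differ by $\psi\otimes v+v\otimes\psi+\psi\otimes\psi$. The first two terms are $O(\kappa)$ in $L^2(Q)$ by \eqref{tri}. Since $2\le r_d\le r$, we have $\norm{\nabla\psi}_{r_d,Q}^{r_d}\le C\kappa^2$. Hence \eqref{parab} gives $\norm\psi_{2r',Q}^2\le C\kappa^{4/r_d}\le C\kappa$.
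\end{proof}

\subsection{Perturbations of the force}

For $e\in\cF_0$ let $v^e$ be the solution on $\Omega$ with the force $f+e$. Lemma~\ref{stability} with $\theta=0$, $u=v$ and this force gives
\begin{equation}\label{force}
[v^e-v]\le C\norm e_{X^*}.
\end{equation}
For fixed $e$ we abbreviate $v^n:=v^{\eps_ne}$.

\begin{lemma}\label{forceconv}
$v^n\to v$ in $L^\infty(V_2)\cap L^r(V_r)$ and $\dt v^n\to\dt v$ in $L^2(Q)$.
\end{lemma}

\begin{proof}
Let $\psi_n:=v^n-v$. By \eqref{force}, $\psi_n\to0$ in $C([0,T];H)\cap L^r(V_r)$. Lemma~\ref{time} then bounds $\dt\psi_n$ in $L^\infty(H)\cap L^2(V_2)$. Since $\psi_n(0)=0$,
\[
\norm{\nabla\psi_n(t)}_2^2\le2\norm{\nabla\psi_n}_{2,Q}\norm{\nabla\dt\psi_n}_{2,Q}\to0
\]
uniformly in $t$. By the equations and Lemma~\ref{flux}, $\dt\psi_n\to0$ in $L^{r'}(V_r^*)$, and hence in $L^2(V_r^*)$. Ehrling's inequality $\norm\cdot_2\le\delta\norm\cdot_{V_2}+C_\delta\norm\cdot_{V_r^*}$ finishes the proof.
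\end{proof}

\section{Existence of material derivative}\label{mat}

\subsection{Expansion of the residual}

We compare $v_n$ with
\[
u_n:=v^n+\eps_n\phi,\qquad e\in\cF_0,\quad\phi\in\cT .
\]

\begin{lemma}\label{residual}
There are numbers $\gamma_n\to0$ such that for all $z\in L^\infty(H)\cap L^r(V_r)$
\begin{equation}\label{res1}
\big|\cR_n(u_n;z)-\eps_n\dual{F_\theta-e-L\phi}z\big|\le\gamma_n\eps_n([z]+\eps_n).
\end{equation}
Moreover, for all such $z$ and all small $\vartheta\in\Theta$,
\begin{equation}\label{res2}
|\cR_\vartheta(v;z)|\le C\norm\vartheta([z]+\norm\vartheta).
\end{equation}
\end{lemma}

\begin{proof}
We write $\simeq$ for equality up to an error of the form allowed in \eqref{res1}. The constants in the proof of \eqref{res1} may depend on $\theta$, $e$ and $\phi$. Since $\cR_0(v^n;z)=-\eps_n\int_Qe\cdot z$, we have
\[
\cR_n(u_n;z)=-\eps_n\int_Qe\cdot z+I_1-I_2-I_3,
\]
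where
\begin{align*}
I_1&:=\int_Q\big[(b_n(u_n)-b_0(v^n))\cdot z+b_n(u_n)\cdot(E_nz-z)\big],\\
I_2&:=\int_Q\sigma_n(u_n):(G_nz-\nabla z),\\
I_3&:=\int_Q(\sigma_n(u_n)-\sigma_0(v^n)):\nabla z .
\end{align*}

\emph{The term $I_1$.} By Lemma~\ref{forceconv}, $(g_nE_nu_n-v^n)/\eps_n$ converges to $E'_\theta v+v\dv\theta+\phi$ in $W^{1,2}(0,T;L^2)$. Together with \eqref{T2}, this shows that $(b_n(u_n)-b_0(v^n))/\eps_n$ converges in $L^2(W^{-1,2})$, and that $b_n(u_n)\to b$ there. Using \eqref{E} on $W_0^{1,2}$ we obtain
\[
I_1\simeq\eps_n\int_Q\big[b\cdot E'_\theta z-f\otimes\theta:\nabla z-(\dt+\tC)(E'_\theta v+v\dv\theta+\phi)\cdot z\big].
\]

\emph{The term $I_2$.} By \eqref{force}, $[u_n-v]\le C\eps_n$. By Lemma~\ref{flux}, replacing $\sigma_n(u_n)$ by $\sigma$ changes $I_2$ by at most
\[
C\eps_n^2\norm{\nabla z}_{r,Q}\le C\eps_n^2[z]^{2/r}\le C\eps_n^{1+2/r}([z]+\eps_n).
\]
Since $\sigma\in L^2(Q)$, we may then use \eqref{expand} with $q=2$. This gives
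\[
I_2\simeq\eps_n\int_Q\sigma:G'_\theta z .
\]

\emph{The term $I_3$.} In $L^\infty(W^{1,2})\subset L^4(Q)$, both $E_nu_n$ and $v^n$ tend to $v$, and $(E_nu_n-v^n)/\eps_n$ tends to $\psi:=E'_\theta v+\phi$. So the difference of the convective tensors, divided by $\eps_n$, tends to $\psi\otimes v+v\otimes\psi$ in $L^2(Q)$.

For the viscous part, note that
\[
Z_n:=\frac{\D_nu_n-\D v^n}{\eps_n}\to Z:=\D'_\theta v+\D\phi\quad\text{in }L^r(Q).
\]
We put
\begin{align*}
R_n&:=\frac{\tS(\D v^n+\eps_nZ_n)-\tS(\D v^n)}{\eps_n}-\tS'(\D v)Z,\\
\omega_n&:=(1+|\D v|+|\D v^n|+\eps_n|Z_n|)^{r-2}.
\end{align*}
The tensor $R_n$ is symmetric, and it tends to $0$ in measure because $\tS\in C^1$. By \eqref{growth},
\[
\omega_n^{-1}|R_n|^2\le C\omega_n(|Z_n|^2+|Z|^2),
\]
and the right-hand side converges in $L^1(Q)$. Vitali's theorem gives $\int_Q\omega_n^{-1}|R_n|^2\to0$. By Young's inequality and \eqref{force},
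\begin{equation}\label{omegan}
\int_Q\omega_n|\D z|^2\le C\big([z]^2+\norm{\nabla(v^n-v)}_{r,Q}^r+\eps_n^r\norm{Z_n}_{r,Q}^r\big)\le C([z]+\eps_n)^2 .
\end{equation}
The Cauchy--Schwarz inequality now gives $\eps_n\int_QR_n:\D z\simeq0$. Therefore
\[
I_3\simeq\eps_n\int_Q(\sigma'_\theta+\tL\phi):\nabla z .
\]
Comparison with \eqref{F} proves \eqref{res1}.

For \eqref{res2} we use the same decomposition with $e=0$, $\phi=0$, and with $\eps_n$, $\theta_n$ replaced by $\norm\vartheta$, $\vartheta/\norm\vartheta$. The bounds in \eqref{E}, \eqref{expand}, \eqref{T2} and Lemma~\ref{flux} control $I_1$, $I_2$ and the convective part of $I_3$. The viscous part is at most
\[
C\norm\vartheta\Big(\int_Q\omega_n|Z_n|^2\Big)^{1/2}\Big(\int_Q\omega_n|\D z|^2\Big)^{1/2}.
\]
Here $Z_n$ is bounded in $L^r(Q)$ uniformly in $\vartheta$, and \eqref{omegan} applies.
\end{proof}

\subsection{Lipschitz estimates}

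We apply Lemma~\ref{stability} with $u=v$, so that $\rho\le C\norm\theta^2$. By \eqref{init} and \eqref{res2}, the difference $z=v_\theta-v$ satisfies $[z]^2\le C\norm\theta^2+C\norm\theta[z]$. Hence
\begin{equation}\label{lip}
[v_\theta-v]\le C\norm\theta .
\end{equation}
In view of \eqref{E}, Theorem~\ref{lipschitz} is proved.

The next lemma measures how well a pair $(e,\phi)$ imitates the deformation $\theta$. Let
\begin{gather*}
\eta_0:=\norm{\tilde v_0[\theta]-\phi(0)}_2,\qquad\eta_1:=\norm{F_\theta-e-L\phi}_{X^*},\\
\eta(\theta,e,\phi):=\eta_0^2+\eta_1^2+\eta_1\norm e_{X^*}.
\end{gather*}

\begin{lemma}\label{comparison}
Let $\cD_n$ be the quantity of Lemma~\ref{stability} for $z_n:=v_n-u_n$. Then
\[
\limsup_{n\to\infty}\eps_n^{-2}\cD_n\le C\eta(\theta,e,\phi),
\]
where $C$ does not depend on $\theta$, $e$, $\phi$ or the sequences.
\end{lemma}

\begin{proof}
By Lemma~\ref{forceconv}, Lemma~\ref{stability} applies to $u_n$ for large $n$. If $r>2$, then \eqref{force} gives $\rho\le C\eps_n^2\norm e_{X^*}^2+o(\eps_n^2)$. Indeed, $\phi$ and $\theta_n$ enter $\rho$ only with powers of $\eps_n$ greater than $2$. If $r=2$, then $\rho=0$. With $\beta_n:=\cD_n^{1/2}/\eps_n$, estimate \eqref{st2} thus reads
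\[
[z_n]/\eps_n\le C(\beta_n+\norm e_{X^*})+o(1).
\]
Inserting this, \eqref{init} and \eqref{res1} into \eqref{st1}, we find
\[
\beta_n^2\le C\eta_0^2+C(\eta_1+o(1))(\beta_n+\norm e_{X^*})+o(1).
\]
Young's inequality gives the claim.
\end{proof}

\subsection{Convergence of the difference quotients}

We prove Theorem~\ref{material}. Let $\tilde v_n:=(v_n-v)/\eps_n$.

\emph{Proof of (i).} Estimate \eqref{force} applies with any $f+e$ as the reference force. Hence the map $\cF\ni e\mapsto v^e\in L^2(V_2)$ satisfies the pointwise Lipschitz condition of Theorem~\ref{stepanov} everywhere. It is therefore G\^ateaux differentiable outside a null set. We fix a point of differentiability, rename the corresponding force $f$, and call the derivative $\Lambda$. Thus $(v^n-v)/\eps_n\to\Lambda e$ in $L^2(V_2)$ for every $e\in\cF$. Lemmas~\ref{stability} and~\ref{comparison} give
\begin{equation}\label{key}
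\limsup_{n\to\infty}\norm{\tilde v_n-\Lambda e-\phi}_{L^2(V_2)}^2\le C\eta(\theta,e,\phi)\qquad\forall e\in\cF,\ \phi\in\cT .
\end{equation}

The right-hand side can be made arbitrarily small. Indeed, the Hilbert space $X$ embeds injectively in $L^2(Q)$, so $L^2(Q)$ is dense in $X^*$. Hence $\cF$ is dense in $X^*$ too. We first choose $\phi$ with $\eta_0$ small. We then let $e$ approach $F_\theta-L\phi$ in $X^*$, so that $\eta_1\to0$ while $\norm e_{X^*}$ stays bounded.

It follows that $(\tilde v_n)$ is a Cauchy sequence in $L^2(V_2)$. Its limit $\tilde v[\theta]$ satisfies
\begin{equation}\label{char}
\norm{\tilde v[\theta]-\Lambda e-\phi}_{L^2(V_2)}^2\le C\eta(\theta,e,\phi)\qquad\forall e\in\cF,\ \phi\in\cT .
\end{equation}
Only one function has this property. So the limit does not depend on $\eps_n$, on $\theta_n$ or on the choice of weak solutions.

Homogeneity in $\theta$ follows from $\eta(\lambda\theta,\lambda e,\lambda\phi)=\lambda^2\eta(\theta,e,\phi)$ for $\lambda\in\R$. Given $\theta^1$ and $\theta^2$, choose first $\phi^1,\phi^2$ and then $e^1,e^2$ as above. Then $\eta$ is small for each of the two triples $(\theta^i,e^i,\phi^i)$ and for their sum. Since $\Lambda$ is linear, \eqref{char} gives additivity.

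\emph{Proof of (ii).} Diffeomorphisms of class $C^1$ preserve Lipschitz domains \cite[Theorem 4.1]{HMT}. By the additional hypotheses, Assumption~\ref{A} thus holds on $\Omega_\theta$ for all $\theta$ in a small open ball of $\Theta_0$. On this ball we define
\[
\Psi(\theta):=\bar v_\theta\circ(\id+\theta)\in L^2(W_0^{1,2}(\Omega)),
\]
and we put $\Psi:=0$ elsewhere. For $\theta_0$ in the ball and $y_0:=\id+\theta_0$ we have
\[
\id+\theta_0+\theta=(\id+\theta\circ y_0^{-1})\circ y_0 .
\]
Theorem~\ref{lipschitz}, applied on $\Omega_{\theta_0}$, shows that $\Psi$ is pointwise Lipschitz at $\theta_0$. By Theorem~\ref{stepanov}, $\Psi$ is G\^ateaux differentiable at all points of the ball outside a null set. Composition with $y_0^{-1}$ gives the assertion.

\emph{Proof of (iii).} For $e=0$, estimate \eqref{key} holds without any differentiability with respect to the force. By Lemma~\ref{unique}, $\inf_{\phi\in\cT}\eta(\theta,0,\phi)=0$. The argument following \eqref{key} therefore applies with $e=0$ throughout. \qed

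\section{Shape gradient of $J$}\label{grad}

\emph{Proof of Theorem~\ref{gradient}.} Let $\theta_n=\theta\in\Theta'$, so that $\tilde v_n\to\tilde v:=\tilde v[\theta]$ strongly in $L^2(V_2)$. By \eqref{lip} the convergence is also weak in $X$ and weak-$*$ in $L^\infty(H)$, which gives the bound on $\tilde v$. We have
\begin{equation}\label{fluxlim}
\frac{\sigma_n(v_n)-\sigma}{\eps_n}\weakly\sigma'_\theta+\tL\tilde v,\qquad
\frac{\sigma_n(v)-\sigma}{\eps_n}\weakly\sigma'_\theta\qquad\text{in }L^{r'}(Q).
\end{equation}
Indeed, both sequences are bounded in $L^{r'}(Q)$ by Lemma~\ref{flux}. They converge in measure to the stated limits by \eqref{expand}, the strong convergence of $\tilde v_n$ and the differentiability of $\tS$.

Write $(u,z)_n:=\int_\Omega g_nE_nu\cdot E_nz$. For $\phi\in\cT$, the equation for $v_n$ and the definition of $\cR_n$ give
\begin{multline*}
(\tilde v_n(T),\phi(T))_n-(\tilde v_n(0),\phi(0))_n-\int_0^T(\tilde v_n,\dt\phi)_n\\
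+\int_Q\Big[\frac{\sigma_n(v_n)-\sigma_n(v)}{\eps_n}:G_n\phi+g_n\tC E_n\tilde v_n\cdot E_n\phi\Big]=\frac{\cR_n(v;\phi)}{\eps_n}.
\end{multline*}
Let $u_T$ be any weak cluster point of $\tilde v_n(T)$ in $H$. By \eqref{init}, \eqref{res1} and \eqref{fluxlim}, the limit identity is \eqref{weaklin} for $\tilde v$ with the data $(F_\theta,\tilde v_0[\theta])$ and with $u_T$ in place of $\tilde v(T)$. It shows that $\dt\tilde v\in L^{r'}(V_r^*)$. Hence $\tilde v$ is weakly continuous in $H$ and $u_T=\tilde v(T)$. So $\tilde v$ solves \eqref{Plin}, and $\tilde v_n(T)\weakly\tilde v(T)$.

A change of variables turns \eqref{Jvol} into
\begin{multline*}
J(\Omega_{\eps_n\theta})=\int_\Omega g_n\big[E_nv_n(T)\cdot\xi\circ y_n-(\bar f\cdot\xi)\circ y_n\big]-\int_Bv_0\cdot\xi\\
+\int_Qg_n\big[\tC E_nv_n\cdot\xi\circ y_n+\sigma_n(v_n):(\nabla\xi)\circ y_n\big].
\end{multline*}
The quotient $(g_n\psi\circ y_n-\psi)/\eps_n$ tends to $\ell_\theta\psi$. The convergence is in $L^\infty$ for $\psi=\xi$ and $\psi=\nabla\xi$, and in $L^1$ for $\psi=\bar f\cdot\xi$, by \eqref{T1}. We subtract $J(\Omega)$, divide by $\eps_n$, and use \eqref{E}, \eqref{fluxlim} and the convergence of $\tilde v_n(T)$. The limit is $J_v(\tilde v)+J_e(\theta)$. It is bounded by $C\norm\theta$, because
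\begin{equation}\label{Jv}
|J_v(u)|\le C(\norm{u(T)}_2+\norm u_X).
\end{equation}
This completes the proof. \qed

\medskip
\emph{Proof of Corollary~\ref{adjoint}.} We apply Lemma~\ref{comparison} with $e=0$. Along a subsequence, $\D_nu_n\to\D v$ and $\D_nz_n/\eps_n\to\D(\tilde v[\theta]-\phi)$ a.e.\ in $Q$. Also $z_n(T)/\eps_n\weakly(\tilde v[\theta]-\phi)(T)$. Fatou's lemma and \eqref{Jv} give
\[
|J_v(\tilde v[\theta]-\phi)|\le C\big(\norm{F_\theta-L\phi}_{X^*}+\norm{\tilde v_0[\theta]-\phi(0)}_2\big).
\]
The expressions inside the modulus and the norms are linear in $(\theta,\phi)\in\Theta'\times\cT$. By the Hahn--Banach theorem there is $(\zeta,\zeta_0)\in X\times H$ such that, for all these $(\theta,\phi)$,
\begin{equation}\label{HB}
J_v(\tilde v[\theta]-\phi)=\dual{F_\theta-L\phi}\zeta+(\tilde v_0[\theta]-\phi(0),\zeta_0).
\end{equation}
Put $w:=\xi-\zeta$ and $w_0:=\xi-\zeta_0$. For $\theta=0$, identity \eqref{HB} is \eqref{weakadj}. For $\phi=0$ it yields \eqref{dJ}. Uniqueness in case (iii) is Lemma~\ref{unique}.

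In case (i) we choose $\zeta$ as follows. The limit passage in the previous proof applies to $(v^n-v)/\eps_n$, with no deformation and with the right-hand side $\int_Qe\cdot\phi$. It shows that $(v^n(T)-v(T))/\eps_n\weakly\Lambda e(T)$, and that the derivative of the drag in the direction $e$ is
\[
J_v(\Lambda e)-\int_Qe\cdot\xi .
\]
By \eqref{force} and \eqref{Jv}, $|J_v(\Lambda e)|\le C\norm e_{X^*}$. As $\cF$ is dense in $X^*$, there is a unique $\zeta\in X$ with $J_v(\Lambda e)=\int_Qe\cdot\zeta$ for all $e\in\cF$. The gradient of the drag with respect to the force is then $\zeta-\xi$.

The Fatou argument above, now with general $e$, gives
\[
|J_v(\tilde v[\theta]-\Lambda e-\phi)|^2\le C\eta(\theta,e,\phi).
\]
Letting $e\to F_\theta-L\phi$ in $X^*$, we obtain
\[
|J_v(\tilde v[\theta]-\phi)-\dual{F_\theta-L\phi}\zeta|\le C\norm{\tilde v_0[\theta]-\phi(0)}_2 .
\]
Hence \eqref{HB} holds with this $\zeta$ and some $\zeta_0\in H$. \qed

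\section{Conclusion}

A bounded velocity gradient is not needed for the shape sensitivity analysis of unsteady shear-thickening flows, if one accepts a null set of exceptional forces or shapes. Under Assumption~\ref{A} this gives the material derivative for large data, for all $r\ge2$ in the plane and all $r\ge11/5$ in space. If the time average of the force lies in $W^{1,1}$, it also gives an adjoint formula for the shape gradient of the drag.

Several questions are left open. We do not know whether the exceptional sets in Theorem~\ref{material} are empty, and we prove uniqueness for \eqref{Plin} and \eqref{Padj} only under \eqref{A2}. The shape gradient is obtained in volume form, since the boundary formula of \cite{SS} needs traces that our estimates do not provide. The exponents $r<2$ for $d=2$ and $r<11/5$ for $d=3$ are not covered.

\end{document}
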